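# Structure Approximation of Most Probable Explanations Is No Better Than Guessing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kwisthout showed that, unless P = NP, no polynomial-time algorithm can name a variable of a Bayesian network together with its value in the most probable explanation (MPE). He conjectured that even the expected Hamming distance of a random guess cannot be improved upon. We prove two stronger results, for networks with a unique MPE and $N$ explanation variables of any fixed cardinality $c\ge2$. Let $K$ be any constant. First, unless NP = RP, no randomized polynomial-time algorithm predicts a variable of its own choice with probability $1/c+N^{-K}$, or improves on the expected distance of a random guess by $N^{-K}$. This holds at indegree three, and for deterministic algorithms P ≠ NP suffices. It settles the conjecture for all inverse-polynomial margins, and gives the exact threshold for ordered variables of odd cardinality. Second, unless the polynomial hierarchy collapses, every randomized polynomial-time algorithm has, for infinitely many $N$, a distribution on networks of indegree $O(K^2)$ on which its *entire error vector* is within total variation distance $N^{-K}$ of uniform. For binary variables, the indegree in this second result must grow at least linearly with $K$.

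## 1 Introduction

Given observations for some of the variables of a Bayesian network, the *most probable explanation* (MPE) is the likeliest joint value assignment to the others. Finding it is NP-hard [16], and so is finding an assignment whose probability is within a fixed ratio of the optimum [1]. A *structure approximation* [10] pursues another goal: an assignment that shares many values with the MPE, however improbable it may be itself.

Kwisthout [12] studied this notion for MPE, and later in relation to treewidth [13]. The main theorem of [12] says that, unless P = NP, no polynomial-time algorithm can name one variable and give its value in the MPE. The proof uses ternary variables and indegree six, and it needs the answer to be *certain*. This leaves room for an algorithm that is right more often than chance. With $N$ explanation variables of cardinality $c$, a random guess has expected Hamming distance $N-N/c$ from the MPE, and Kwisthout conjectured that this cannot be beaten. For ordered variables he left a gap between a hardness result at distance $N-1$ (for $c\ge5$) and an algorithm at distance $N\lfloor c/2\rfloor$.

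The strongest related bounds that we know of concern 3SAT. They carry over to binary networks of indegree three, by using a root node for each variable and an observed node for each clause. Following [11, 6], Sheldon and Young [15] showed that coming within distance $N/2-N^{\epsilon}$ of a satisfying assignment is hard, even with probability $1/2+N^{-K}$. Koch extended deterministic hardness to distance $N/2+\Omega(\sqrt{N\log N})$. Most recently, Zabokritskiy [17] proved for uniquely satisfiable formulas with odd $N$ that getting a majority of the variables right with probability $1/2+N^{-\gamma}$ implies NP = RP, for every $\gamma<1/2$. Li derived NP ⊆ SZK from a gain of a suitable constant times $N^{-1/2}$. Mizohata, on the other hand, showed that a gain of order $N^{-5/2}$ is attainable. (We cite the work of Koch, Li, Mizohata and Ren from the account in [17].) The hardness proofs in [15, 17] bury the variables of the original problem among many padding variables. The buried variables, of which there are $N^{\epsilon}$, remain uncontrolled. Such proofs therefore cannot handle an algorithm that selects its own variable, or one whose expected advantage is below a single variable.

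In this paper we give constructions in which *every* variable is hidden. Theorem 1 rules out every inverse-polynomial advantage, for a freely chosen variable and for the expected Hamming distance alike, at indegree three. Theorem 2 draws the consequence for ordered variables. Theorem 3 rules out every inverse-polynomial gain, at every radius and for every other criterion that depends only on the error vector. It thus passes the exponent $1/2$ of [17], at the price of a larger constant indegree and the assumption that the polynomial hierarchy does not collapse.

Several of our tools are borrowed. Recovering a string from weak predictions of its linear hashes is the idea of Goldreich and Levin [9]. Pruning a list of prefixes was used for Hamming approximation by Ren and in [17]. The argument that a short output is nearly independent of most of its inputs, and that this can be certified through statistical zero knowledge, follows Drucker [5]. Our contribution is the two constructions that also hide the variables which compute the hashes.

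Section 2 contains the preliminaries. In Section 3 we treat single variables and the Hamming distance (Subsection 3.1), ordered variables (Subsection 3.2), and general distance functions (Subsection 3.3). Section 4 concludes.

## 2 Preliminaries

We assume familiarity with basic complexity theory [8] and with elementary properties of mutual information. Throughout, $c\ge2$, $d\geq 1$ and $K\ge1$ are integer constants. We identify $\mathbb Z_c$ with $\{0,\dots,c-1\}$, and write $[\,\cdot\,]$ for the indicator of a condition.

### 2.1 Bayesian networks and the MPE problem

A Bayesian network $\mathcal B$ consists of a directed acyclic graph on a set $\mathbf V$ of variables, and a table of rational conditional probabilities for each variable given its parents. The joint distribution is the product of these tables.

MPE
**Instance:** A network $\mathcal B$, a partition of $\mathbf V$ into an evidence set $\mathbf E$ and an explanation set $\mathbf M$, and a joint value assignment $\mathbf e$ to $\mathbf E$.
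**Output:** A joint value assignment $\mathbf m$ to $\mathbf M$ that maximizes $\Pr(\mathbf m,\mathbf e)$.

We write $N=|\mathbf M|$. Our lower bounds hold already for the class $\mathcal N(c,d)$ of instances with the following properties:

1. The explanation variables are uniformly distributed roots with values in $\mathbb Z_c$.
2. The evidence variables are binary leaves with at most $d$ parents, and all their table entries lie in the interval from $3/8$ to $5/8$.
3. The most probable explanation, denoted $\mathbf m^*$, is unique.

All instances that we construct have size polynomial in $N$.

### 2.2 Structure approximation

The Hamming distance $d_H(\mathbf a,\mathbf m^*)$ counts the variables on which an answer $\mathbf a$ differs from the MPE. The *error vector* of $\mathbf a$ is $\mathbf a-\mathbf m^*\in\mathbb Z_c^N$. Guarantees of randomized algorithms are required on each instance, with the expectation taken over the coins of the algorithm. This is the sense in which a random guess achieves distance $N-N/c$. The following notion covers several kinds of answers at once.

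**Definition 1.** *A* prediction *is a list $p=(p_v)_{v\in\mathbf M}$ of rational probability distributions on $\mathbb Z_c$. Its* advantage *is*
$$\operatorname{adv}(p)=\sum_{v\in \mathbf M}\Big(p_v(m^*_v)-\frac1c\Big).$$

A complete answer $\mathbf a$ is a list of point masses, and has advantage $N-N/c-d_H(\mathbf a,\mathbf m^*)$. A claim that variable $v$ has value $a$ is a point mass at $v$ with uniform distributions elsewhere, and has advantage $[a=m^*_v]-1/c$.

### 2.3 Cost functions versus networks

A *cost function of arity $d$* on $\mathbb Z_c^N$ is a sum $g=\sum_j g_j$ of integer-valued terms. Each term depends on at most $d$ variables and is given by its table, with entries in binary.

**Lemma 1.** *From a cost function of arity $d$ with a unique minimizer one can construct, in polynomial time, an instance in $\mathcal N(c,d)$ whose MPE is that minimizer.*

*Proof.* Add constants so that all terms are nonnegative, and let $\Gamma=1+\sum_j\max g_j$. For each term create an evidence variable $E_j$, observed to be TRUE, whose parents are the variables of $g_j$, with
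$$\Pr(E_j=\text{TRUE}\mid y)=\tfrac12\big(1-g_j(y)/\Gamma^2\big).$$
Since $g_j/\Gamma^2\le(\Gamma-1)/\Gamma^2\le1/4$, the entries are in the required range. The probability $\Pr(y,\mathbf e)$ is proportional to $\prod_j(1-g_j(y)/\Gamma^2)$. By the Bonferroni inequalities, this product lies between $1-g(y)/\Gamma^2$ and $1-g(y)/\Gamma^2+1/(2\Gamma^2)$. As $g$ is integer-valued, a smaller cost gives a strictly larger probability. ∎

## 3 Structure approximation of MPE

### 3.1 Computational complexity

A blind guess has expected advantage zero. Our main result is that efficient algorithms cannot do noticeably better.

**Theorem 1.** *Suppose that a randomized polynomial-time algorithm returns a prediction with expected advantage at least $N^{-K}$ on every instance in $\mathcal N(c,3)$ with $N$ sufficiently large. Then* NP = RP. *If the algorithm is deterministic, then* P = NP.

The converses hold as well, because under either collapse the MPE itself can be computed (with high probability, in the randomized case). The two examples after Definition 1 give the following.

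**Corollary 1.** *Unless* NP = RP, *no randomized polynomial-time algorithm achieves either of the following on all sufficiently large instances in $\mathcal N(c,3)$:*

1. *naming a variable and a value, such that the value agrees with the MPE with probability at least $1/c+N^{-K}$;*
2. *returning an assignment at expected Hamming distance at most $N-N/c-N^{-K}$ from the MPE.*

*For deterministic algorithms the same holds unless* P = NP.

Part 1 contains the main theorem of [12], and part 2 is its conjecture with an inverse-polynomial margin. We reduce from the following NP-complete problem [8].

INDEPENDENT SET
**Instance:** A graph $G$ with vertices $1,\dots,n$, and an integer $k$.
**Question:** Does $G$ have $k$ pairwise non-adjacent vertices?

For $w\in\{0,1\}^n$ define
$$g_0(w)=2^n\Big(2\sum_{\{i,j\}\in E(G)}w_iw_j-\sum_i w_i\Big)+\sum_i2^{i-1}w_i .$$
The values of $g_0$ are distinct modulo $2^n$, so $g_0$ has a unique minimizer $w^*$ on $\{0,1\}^n$. The last sum is less than $2^n$, so $w^*$ also minimizes the expression in parentheses. Removing an endpoint of an edge contained in $w$ decreases that expression. Hence $w^*$ is a maximum independent set, and it suffices to find $w^*$.

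We first add variables that record linear hashes of $w^*$.

**Lemma 2.** *Given $G$, a modulus $L\ge2$ and vectors $r_1,\dots,r_J\in\{0,\dots,L-1\}^n$, one can construct, in time polynomial in $n$, $L$ and $J$, a cost function $g_1$ of arity two on $n_0=n+J(L+n)$ variables over $\mathbb Z_c$. The variables are $z=(w,s_1,q_1,\dots,s_J,q_J)$, and $g_1$ has a unique minimizer $z^*$, in which*

1. *$w=w^*$;*
2. *$s_{j,a}=[\,r_j\cdot w^*\equiv a \pmod L\,]$ for $0\le a<L$;*
3. *$q_j$ is the $n$-bit binary expansion of $\lfloor r_j\cdot w^*/L\rfloor$.*

*In particular, the block $(s_j,q_j)$ of $z^*$ depends only on $w^*$ and $r_j$.*

*Proof.* Read all values as integers and put
$$P(z)=\sum_v z_v(z_v-1)+\sum_{j=1}^J\Big(\sum_a s_{j,a}-1\Big)^2+\sum_{j=1}^J\Big(r_j\cdot w-\sum_a a\,s_{j,a}-L\sum_{i=0}^{n-1}2^iq_{j,i}\Big)^2 .$$
This is a quadratic polynomial with nonnegative integer values. It vanishes exactly when all variables are binary and each block $(s_j,q_j)$ encodes the remainder and quotient of $r_j\cdot w$ on division by $L$. The quotient is less than $n$, so each $w\in\{0,1\}^n$ extends to exactly one zero of $P$. Take $g_1=g_0+WP$, where the integer $W$ exceeds twice an upper bound for $|g_0|$ on $\{0,\dots,c-1\}^n$. ∎

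We now construct an instance $\mathcal B_{r,r'}$ from $G$ and two vectors $r,r'\in\mathbb Z_c^n$. Apply Lemma 2 with $L=c$, $J=2$, $r_1=r$ and $r_2=r'$. The explanation variables are $y_0,y_1,\dots,y_{n_0}$, so that $N=3n+2c+1$. The variable $y_0$ acts as a mask: we regard $z_v$ as an abbreviation for $y_v-y_0 \bmod c$. The cost function is
$$g_1(z)+\sum_{a,b\in\mathbb Z_c}[s_{1,a}=1]\,[s_{2,b}=1]\,[y_0\not\equiv a+b \pmod c].$$
Each term involves $y_0$ and at most two other variables, so the arity is three. The first summand is minimal exactly when $z=z^*$. The second is nonnegative, and for $z=z^*$ it vanishes exactly when $y_0\equiv r\cdot w^*+r'\cdot w^*$. Lemma 1 therefore yields an instance $\mathcal B_{r,r'}\in\mathcal N(c,3)$ whose MPE is
$$m^*_v=z^*_v+r\cdot w^*+r'\cdot w^*\pmod c,\qquad\text{where } z^*_0=0. \tag{1}$$

*Example 1.* Let $G$ be the path $1-2-3$, so that $w^*=(1,0,1)$. Let $c=2$ and $r=(1,1,0)$. For $r'=(1,0,0)$ the mask is $0$, and the MPE shows $(1,0,1)$ on the three vertex variables. For $r'=(1,1,1)$ the mask is $1$, and it shows $(0,1,0)$.

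The reason for using two hashes is that no $z_v^*$ depends on both. Every variable, including those that compute a hash, is thus shifted by a hash on which its content does not depend. To keep the reduction deterministic we need a small set of hash vectors.

**Lemma 3.** *Given a nonempty set $\Lambda\subseteq\{0,1\}^i$, one can construct, in time polynomial in $i$ and $|\Lambda|$, a multiset $H$ of vectors in $\mathbb Z_c^i$ such that $\Pr_{x\in H}(x\cdot u\equiv x\cdot u')=1/c$ for all distinct $u,u'\in\Lambda$.*

*Proof.* Say that $b\in\mathbb Z_c^i$ *handles* a pair $u,u'$ (in some fixed order) if $b\cdot(u-u')\equiv1$. The difference $u-u'$ has an entry $\pm1$, so a uniformly random $b$ handles the pair with probability $1/c$. Once some entries of $b$ are fixed, the conditional probability is $1/c$ if $u-u'$ is nonzero at an unfixed position, and is $0$ or $1$ otherwise. By the method of conditional expectations we can therefore find a vector that handles at least a fraction $1/c$ of any given set of pairs.

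After $h=\lfloor2c\ln|\Lambda|\rfloor+1$ rounds we have vectors $b_1,\dots,b_h$ that together handle all pairs. Let $H$ consist of the $c^h\le c|\Lambda|^{2c\ln c}$ combinations $\sum_j\lambda_jb_j$ with $\lambda\in\mathbb Z_c^h$. For each pair, $x\cdot(u-u')$ is a linear form in $\lambda$ with a coefficient equal to $1$, and is therefore uniform. ∎

*Proof (of Theorem 1).* We may assume that $n$ is large. Put $\epsilon=N^{-K-1}/2$. Assume for now that for every instance $\mathcal B_{r,r'}$ that we query, we obtain a prediction $p^{r,r'}$ with advantage at least $N^{-K}/2=\epsilon N$. A deterministic algorithm provides this directly.

For $i=0,\dots,n$ we compute a list $\Lambda_i\subseteq\{0,1\}^i$ of at most $cN/\epsilon^2$ strings that contains the prefix of $w^*$ of length $i$. The list $\Lambda_0$ consists of the empty string. Given $\Lambda_{i-1}$, let $\Lambda$ be the set of its one-bit extensions, and let $u^*\in\Lambda$ be the prefix of $w^*$. Take $H$ from Lemma 3. Pad its vectors with zeros to length $n$, so that $x\cdot w^*=x\cdot u^*$ for $x\in H$. Obtain $p^{r,r'}$ for all $r,r'\in H$.

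If $v$ belongs to the block $(s_1,q_1)$, let $P_v^{x,x'}=p_v^{x',x}$. For all other $v$, let $P_v^{x,x'}=p_v^{x,x'}$. In both cases $z_v^*$ does not depend on $x$. So by (1), the value that $P_v^{x,x'}$ is meant to predict has the form
$$x\cdot u^*+\varphi_v(x')\pmod c \tag{2}$$
for some function $\varphi_v$, which is unknown to us. For $u\in\Lambda$ and $b\in\mathbb Z_c$ we compute
$$C_{v,x',b}(u)=\mathbb E_{x\in H}\,P_v^{x,x'}(x\cdot u+b)-\frac1c,\qquad \sigma(u)=\sum_v\sum_{b\in\mathbb Z_c}\mathbb E_{x'\in H}\,C_{v,x',b}(u)^2 ,$$
and we set $\Lambda_i=\{u\in\Lambda:\sigma(u)\ge\epsilon^2\}$. We verify the two required properties.

*The true prefix is kept.* Average the advantage over $r,r'\in H$. Some variable $v$ contributes at least $\epsilon$ to this average. By (2) this means that $\mathbb E_{x'}\,C_{v,x',\varphi_v(x')}(u^*)\ge\epsilon$. By Jensen's inequality,
$$\sigma(u^*)\ge\mathbb E_{x'}\,C_{v,x',\varphi_v(x')}(u^*)^2\ge\epsilon^2 .$$

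*Few prefixes are kept.* Fix $v$, $x'$ and $b$. On real functions on $H\times\mathbb Z_c$ use the inner product $\langle f,f'\rangle=\mathbb E_x\sum_af(x,a)f'(x,a)$. Let
$$f_u(x,a)=[a\equiv x\cdot u+b]-1/c,\qquad f(x,a)=P_v^{x,x'}(a).$$
Then $\langle f_u,f_{u'}\rangle=\Pr_x(x\cdot u\equiv x\cdot u')-1/c$. By Lemma 3 the functions $f_u$ are pairwise orthogonal, and they have norm at most one. Moreover $\|f\|\le1$ and $\langle f,f_u\rangle=C_{v,x',b}(u)$. Bessel's inequality gives $\sum_uC_{v,x',b}(u)^2\le1$. Hence $\sum_u\sigma(u)\le cN$, and $|\Lambda_i|\le cN/\epsilon^2$.

All lists, and therefore all multisets $H$, have polynomial size. The procedure runs in polynomial time, and we answer *yes* if $\Lambda_n$ contains an independent set of size at least $k$. Since $w^*\in\Lambda_n$, the answer is correct. This proves the deterministic statement.

For a randomized algorithm, let $p^{r,r'}$ be the average of $N^{2K+3}$ independent runs. The advantage of a single run lies in an interval of length $N$. By Hoeffding's inequality, the average has advantage less than $N^{-K}/2$ with probability at most $e^{-N/2}$. There are polynomially many queries, so with probability $1-o(1)$ all of them are good. The bound on $|\Lambda_i|$ holds for arbitrary predictions, so the running time is always polynomial (we answer *no* if a list becomes empty). We never answer *yes* wrongly. Hence INDEPENDENT SET is in RP. ∎

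### 3.2 Ordered variables

Now let the values be ordered as $0\prec1\prec\dots\prec c-1$. The lattice distance of [12] is then $d_L(\mathbf a,\mathbf m^*)=\sum_v|a_v-m_v^*|$. Choosing $0$ or $c-1$ with equal probability for each variable gives expected distance $(c-1)N/2$. For odd $c$, the middle value guarantees this distance deterministically. Both strategies are optimal.

**Theorem 2.** *Unless* NP = RP, *no randomized polynomial-time algorithm achieves expected lattice distance at most $(c-1)N/2-N^{-K}$ on all sufficiently large instances in $\mathcal N(c,3)$. For deterministic algorithms the same holds unless* P = NP. *In particular, for odd $c$, distance $N\lfloor c/2\rfloor$ can be guaranteed in polynomial time, whereas distance $N\lfloor c/2\rfloor-1$ cannot unless* P = NP.

*Proof.* Take an instance in $\mathcal N(2,3)$ with MPE $\mathbf m^*$. Give each explanation variable $c$ equally likely values, and let the existing tables treat every nonzero value as $1$. Add to each explanation variable an observed child, whose observed value has probability $1/2$ if the parent is $0$ or $c-1$, and $3/8$ otherwise. The new instance is in $\mathcal N(c,3)$, and its MPE is $(c-1)\mathbf m^*$.

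Turn an answer $\mathbf a$ for the new instance into a prediction for the old one by setting $p_v(1)=a_v/(c-1)$. Then $|a_v-(c-1)m_v^*|=(c-1)(1-p_v(m_v^*))$, and so
$$d_L(\mathbf a,(c-1)\mathbf m^*)=(c-1)\big(N/2-\operatorname{adv}(p)\big).$$
The assumed guarantee gives expected advantage at least $N^{-K}/(c-1)$, which is at least $N^{-K-1}$ for $N\ge c$. Apply Theorem 1. ∎

### 3.3 General distance functions

Theorem 1 concerns criteria that are sums over the variables. An algorithm might still beat chance on a non-additive criterion, such as the probability of getting a majority of the variables right. We now exclude this for all criteria that depend only on the error vector. We write $\|X-Y\|$ for the total variation distance between the distributions of $X$ and $Y$.

**Theorem 3.** *Let $d=(16K+9)(4K+3)+1$, and assume that the polynomial hierarchy does not collapse. Let $A$ be a randomized polynomial-time algorithm that returns an assignment to $\mathbf M$. Then for infinitely many $N$ there is a distribution on instances in $\mathcal N(c,d)$ with $N$ explanation variables under which the error vector of $A$ is within total variation distance $N^{-K}$ of the uniform distribution on $\mathbb Z_c^N$.*

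**Corollary 2.** *Under the same assumption, let $f_N:\mathbb Z_c^N\to[0,1]$ be arbitrary functions. No randomized polynomial-time algorithm obtains, on all sufficiently large instances in $\mathcal N(c,d)$, an expected reward $f_N(\mathbf a-\mathbf m^*)$ that exceeds that of a uniform guess by more than $N^{-K}$. In particular, for any radius $R(N)$, none comes within Hamming distance $R(N)$ of the MPE with probability greater than $\Pr\big(\mathrm{Bin}(N,1-1/c)\le R(N)\big)+N^{-K}$.*

We use three published facts about Arthur–Merlin protocols.

- **(F1)** There is an AM protocol that is given two circuits sampling distributions $X$ and $Y$, accepts with high probability if $\|X-Y\|\le1/3$, and rejects with high probability if $\|X-Y\|\ge2/3$. Indeed, this promise problem is in SZK [14], and SZK ⊆ AM ∩ coAM [2, 7]. The error can be made exponentially small.
- **(F2)** Arthur–Merlin protocols with a constant number of rounds define the class AM [3].
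- **(F3)** If coNP ⊆ AM, then the polynomial hierarchy collapses [4].

The construction splits each variable of Lemma 2 into additive shares. It fills all remaining degrees of freedom from one row of a random table, and the row is selected by a hash of $w^*$. Given a graph $G$ with $n$ vertices, where $n$ is large, put
$$N=n^2,\qquad L=n,\qquad J=16K+9,\qquad t=4K+3 .$$
For vectors $\mathbf r=(r_1,\dots,r_J)$, Lemma 2 gives a cost function $g_1$ on $n_0=(2J+1)n$ variables, with minimizer $z^*$. We call the elements of $\mathbb Z_n^J$ *labels*. The label of a string $w$ is $\theta_{\mathbf r}(w)=(r_j\cdot w\bmod n)_{j\le J}$, and $\theta^*=\theta_{\mathbf r}(w^*)$.

Divide the first $tn_0\le N$ coordinates of $x\in\mathbb Z_c^N$ into $n_0$ groups of size $t$, and let $D(x)\in\mathbb Z_c^{n_0}$ be the vector of group sums. Let $F$ be the set of all $N$ coordinates except the first one of each group. The map $x\mapsto(D(x),x_F)$ is a bijection, and we denote its inverse by $\operatorname{Enc}$.

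Let $T$ be a table with a row $T(\theta)\in\mathbb Z_c^F$ for each label $\theta$. We regard $z$, and in particular each $s_{j,a}$, as an abbreviation for the corresponding part of $D(x)$. Consider the cost function
$$g_1(z)+\sum_{\theta\in\mathbb Z_n^J}\ \sum_{v\in F}\ [x_v\ne T(\theta)_v]\prod_{j=1}^J[s_{j,\theta_j}=1].$$
It has polynomially many terms and arity $Jt+1=d$. The first summand is minimal exactly when $z=z^*$. The second is nonnegative, and for $z=z^*$ it vanishes exactly when $x_F=T(\theta^*)$.

Finally, reorder the coordinates by a permutation $\pi$ and apply Lemma 1. This gives an instance $\mathcal B_{\mathbf r,T,\pi}\in\mathcal N(c,d)$ with
$$\mathbf m^*=\pi\operatorname{Enc}(z^*,T(\theta^*)). \tag{3}$$
We choose $T$ and $\pi$ independently and uniformly at random. The next lemma says that an answer which is independent of the selected row is no better than a guess, even if it is computed with knowledge of $\pi$ and $z^*$.

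**Lemma 4.** *Let $\pi$ be a uniformly random permutation, and let $\mathbf a\in\mathbb Z_c^N$ be a random vector that may depend on $\pi$. Let $U$ be uniform on $\mathbb Z_c^F$ and independent of $(\pi,\mathbf a)$. For sufficiently large $n$ and every fixed $z^*$, the vector $\mathbf a-\pi\operatorname{Enc}(z^*,U)$ is within total variation distance $N^{-K}/2$ of uniform.*

*Proof.* Let $Q=\ker D$. Conditioned on $(\pi,\mathbf a)$, the vector is uniform on a coset of $\pi Q$. Let $f:\mathbb Z_c^N\to[0,1]$ have Fourier coefficients $\hat f(\xi)$, so that $\hat f(0)$ is its mean and $\sum_\xi|\hat f(\xi)|^2\le1$. The mean of $f$ on any coset of $\pi Q$ differs from $\hat f(0)$ by at most
$$\sum_{\xi\in Q^\perp\setminus\{0\}}|\hat f(\pi\xi)| .$$
The annihilator $Q^\perp$ consists of the vectors that are constant on each group and zero outside the groups. At most $(cn_0)^j$ of them are nonzero on exactly $j$ groups. For such a vector $\xi$, the image $\pi\xi$ is uniform on an orbit with at least $\binom N{jt}\ge(N/(tn_0))^{jt}$ elements. By the Cauchy–Schwarz inequality,
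$$\mathbb E_\pi|\hat f(\pi\xi)|\le(tn_0/N)^{jt/2}.$$
The expectation of $f$ therefore differs from $\hat f(0)$ by at most $\sum_{j\ge1}\rho^j$, where
$$\rho=cn_0(tn_0/N)^{t/2}=O(n^{1-t/2})=O(N^{-K-1/4}).$$
For large $n$ this sum is at most $N^{-K}/2$, whatever $f$ is. ∎

*Proof (of Theorem 3).* Suppose that the conclusion fails for $A$. Then for all large $N$, the error vector of $A$ is at distance more than $N^{-K}$ from uniform under every distribution on instances in $\mathcal N(c,d)$ with $N$ explanation variables. We give an Arthur–Merlin protocol for the complement of INDEPENDENT SET, which contradicts the assumption by (F3).

Fix $\mathbf r$. Let $\mathbf a$ be the answer of $A$ on the random instance $\mathcal B_{\mathbf r,T,\pi}$, and let $O=(\pi,\mathbf a)$. With $U$ an independent uniform row, define
$$\Delta_{\mathbf r}(\theta)=\|(O,T(\theta))-(O,U)\|,\qquad\alpha=\frac{N^{-K}}2,\qquad\beta=\frac{N^{-2K}}{80},\qquad \ell=N^{4K+2}.$$
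We establish three properties of $\Delta_{\mathbf r}$, valid for every $\mathbf r$.

*(i) The true label has $\Delta_{\mathbf r}(\theta^*)\ge\alpha$.* Apply the map $((\pi,\mathbf a),u)\mapsto\mathbf a-\pi\operatorname{Enc}(z^*,u)$ to both distributions. By (3), the first becomes the error vector of $A$, which is at distance more than $N^{-K}$ from uniform. By Lemma 4, the second becomes a vector within $N^{-K}/2$ of uniform. Applying a map cannot increase total variation distance.

*(ii) At most $\ell$ labels have $\Delta_{\mathbf r}(\theta)>\beta$.* The rows of $T$ are independent of each other and of $\pi$. Measuring mutual information in nats, we get
$$\sum_\theta I(T(\theta);O)\le I(T;O)=I(T;\mathbf a\mid\pi)\le N\ln c .$$
Pinsker's inequality gives $\Delta_{\mathbf r}(\theta)^2\le I(T(\theta);O)/2$. The number of labels in question is thus at most $N\ln c/(2\beta^2)=3200N^{4K+1}\ln c$, which is at most $\ell$ for large $N$.

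*(iii) There is an AM protocol that accepts if $\Delta_{\mathbf r}(\theta)\le\beta$ and rejects if $\Delta_{\mathbf r}(\theta)\ge\alpha$, with exponentially small error.* Take $16N^{2K}=4/\alpha^2$ independent copies of each of the two distributions. In the first case the product distributions are at distance at most $16N^{2K}\beta=1/5$. In the second case, count the copies that fall in an event whose probabilities differ by at least $\alpha$. Hoeffding's inequality shows that the distance is at least $1-2e^{-2}>0.72$. From $G$, $\mathbf r$ and $\theta$ we can build, in polynomial time, circuits that sample the two products from fair coins within total variation distance $1/100$. No knowledge of $w^*$ is needed for this. Now apply (F1).

The protocol for $(G,k)$ is as follows. Let $\Lambda_0$ consist of the empty string. For each $i=1,\dots,n$, Merlin sends a list $\Lambda_i\subseteq\{0,1\}^i$ of at most $\ell$ strings. He also sends a tuple $\mathbf r^{(i)}$ of $J$ vectors that vanish outside the first $i$ coordinates, so that the label of a string depends only on its prefix of length $i$. Arthur rejects if $\Lambda_n$ contains an independent set of size at least $k$. Otherwise, for every $i$ and every one-bit extension $u$ of a member of $\Lambda_{i-1}$ with $u\notin\Lambda_i$, they run protocol (iii) for $\mathbf r^{(i)}$ and the label of $u$. These polynomially many runs take place in parallel, and Arthur accepts if all of them accept.

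Suppose that $G$ has no independent set of size $k$. Given $\Lambda_{i-1}$, there are at most $2\ell$ extensions. Under random vectors supported on the first $i$ coordinates, two distinct extensions have the same label with probability $n^{-J}$. Since $\binom{2\ell}2\le2n^{16K+8}<n^J$, Merlin can choose $\mathbf r^{(i)}$ so that all their labels differ. He lets $\Lambda_i$ consist of the extensions whose label $\theta$ has $\Delta_{\mathbf r^{(i)}}(\theta)>\beta$. By (ii) there are at most $\ell$ of them, and by (iii) Arthur accepts with high probability.

Suppose instead that $G$ has an independent set of size $k$. Then Arthur rejects at once unless $w^*\notin\Lambda_n$. In that case, consider the least $i$ for which the prefix of $w^*$ of length $i$ is missing from $\Lambda_i$. Protocol (iii) is run on the label of this prefix, which is the true label for $\mathbf r^{(i)}$. By (i), that run rejects with high probability.

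The protocol has three messages, so coNP ⊆ AM by (F2). ∎

In contrast to Theorem 1, the indegree in Theorem 3 depends on $K$. This cannot be avoided, as Mizohata's algorithm for 3SAT already suggests.

**Proposition 1.** *For every $d$ there is a randomized polynomial-time algorithm whose error vector is at total variation distance at least $N^{-2d}/4$ from uniform, under every distribution on instances in $\mathcal N(2,d)$ with $N$ explanation variables. Hence, for $c=2$, the conclusion of Theorem 3 requires $d\ge K/2$.*

*Proof.* The function $\ln\Pr(y,\mathbf e)$ is a sum of terms in at most $d$ variables each. Its largest value exceeds all others by at least $2^{-\mathrm{poly}}$, where the polynomial is in the size of the instance. Round the terms to polynomially many bits and subtract the mean. We obtain a rational function $\Phi=\sum_S\Phi_S\chi_S$ with unique maximizer $\mathbf m^*$. Here $\chi_S(y)=(-1)^{\sum_{v\in S}y_v}$, and $S$ ranges over the $M\le N^d$ nonempty sets of at most $d$ variables.

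Let $Z=\sum_S|\Phi_S|>0$. Each function $1\pm\chi_S$ is a probability density with respect to the uniform distribution, so $\Phi(\mathbf m^*)\ge|\Phi_S|$ for all $S$. Hence $\Phi(\mathbf m^*)\ge Z/M$.

The algorithm chooses $S$ with probability $|\Phi_S|/Z$, and returns a uniformly random $\mathbf a$ subject to $\chi_S(\mathbf a)=\operatorname{sign}\Phi_S$. Then $\mathbb E\chi_S(\mathbf a)=\Phi_S/Z$ for every $S$. The function $f=\frac12+\frac1{2M}\sum_S\chi_S$ takes values in $[0,1]$, has mean $1/2$, and does not depend on the instance. On every instance,
$$\mathbb E f(\mathbf a-\mathbf m^*)-\frac12=\frac{\Phi(\mathbf m^*)}{2MZ}\ge\frac1{2M^2}.$$
Choosing $S$ with fair coins, to sufficient precision, loses at most half of this amount. ∎

## 4 Conclusion

The hardness of finding one value of the MPE does not depend on a demand for certainty. Unless NP = RP, no efficient algorithm has an inverse-polynomial advantage over chance on all networks of indegree three, even if it selects the variable itself. The same holds for the expected Hamming distance and the expected lattice distance. If the polynomial hierarchy does not collapse, then at a sufficiently large constant indegree it holds for every bounded criterion that depends only on the error vector.

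Several questions remain. Our results say nothing about advantages that are smaller than every inverse polynomial. For ordered variables of even cardinality, Theorem 2 determines the randomized threshold, but leaves the deterministic one between $(c-1)N/2$ and $cN/2$. The least indegree for which Theorem 3 holds with binary variables lies between $K/2$ and $O(K^2)$. Finally, we do not know whether the assumption of Theorem 3 can be weakened to NP ≠ RP.

## References

1. A. M. Abdelbar and S. M. Hedetniemi. Approximating MAPs for belief networks is NP-hard and other theorems. *Artificial Intelligence*, 102:21–38, 1998.
2. W. Aiello and J. Håstad. Statistical zero-knowledge languages can be recognized in two rounds. *Journal of Computer and System Sciences*, 42(3):327–345, 1991.
3. L. Babai and S. Moran. Arthur–Merlin games: A randomized proof system, and a hierarchy of complexity classes. *Journal of Computer and System Sciences*, 36(2):254–276, 1988.
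4. R. B. Boppana, J. Håstad, and S. Zachos. Does co-NP have short interactive proofs? *Information Processing Letters*, 25(2):127–132, 1987.
5. A. Drucker. New limits to classical and quantum instance compression. *SIAM Journal on Computing*, 44(5):1443–1479, 2015.
6. U. Feige, M. Langberg, and K. Nissim. On the hardness of approximating NP witnesses. In *Proceedings of APPROX*, volume 1913 of *LNCS*, pages 120–131, 2000.
7. L. Fortnow. The complexity of perfect zero-knowledge. *Advances in Computing Research*, 5:327–343, 1989.
8. M. R. Garey and D. S. Johnson. *Computers and Intractability.* W. H. Freeman, 1979.
9. O. Goldreich and L. A. Levin. A hard-core predicate for all one-way functions. In *Proceedings of STOC*, pages 25–32, 1989.
10. M. Hamilton, M. Müller, I. van Rooij, and T. Wareham. Approximating solution structure. In *Dagstuhl Seminar Proceedings* 07281, 2007.
11. R. Kumar and D. Sivakumar. Proofs, codes, and polynomial-time reducibilities. In *Proceedings of the Fourteenth Annual Conference on Computational Complexity*, pages 46–53, 1999.
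12. J. Kwisthout. Structure approximation of most probable explanations in Bayesian networks. In *Proceedings of ECSQARU*, 2013.
13. J. Kwisthout. Tree-width and the computational complexity of MAP approximations in Bayesian networks. *Journal of Artificial Intelligence Research*, 53:699–720, 2015.
14. A. Sahai and S. Vadhan. A complete problem for statistical zero knowledge. *Journal of the ACM*, 50(2):196–249, 2003.
15. D. Sheldon and N. E. Young. Hamming approximation of NP witnesses. *Theory of Computing*, 9:685–702, 2013. arXiv:1208.0257.
16. S. E. Shimony. Finding MAPs for belief networks is NP-hard. *Artificial Intelligence*, 68(2):399–410, 1994.
17. A. L. Zabokritskiy (Yohananov). Hamming approximation for strict 3-SAT with vanishing advantage. arXiv:2612.34664, 2026.
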